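\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{invariant}{Invariant}

\newcommand{\HS}{\emph{H\&S}}
\newcommand{\HA}{\emph{H\&A}}
\newcommand{\Drift}{\mathrm{Drift}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\avg}{avg}

\title{Hash \& Settle: Instance-Tight Bounds for Item Updates\\ on a Heavily Loaded Uniform Hash Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent hashing with additive extra capacity keeps $n$ servers almost full, with about $\alpha$ spare slots per server. Pourdamghani et al.\ analyze their algorithm Hash \& Adjust in this setting, assuming that insertions and deletions are rare. We ask what is possible when items come and go at any rate. We consider a fixed ring of evenly spaced servers, fully random item hashes, and oblivious request sequences.

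Our main result is a lower bound for each individual sequence $\sigma$. We define its \emph{drift}, which measures lasting changes of the stored set, and prove that every algorithm, even an offline one, has expected cost $\Omega(|\sigma|+\Drift(\sigma)/\alpha)$. If the ring always holds at least $200n^2(\alpha+\log n)$ items, a centralized online algorithm matches this bound on every sequence. Its expected cost is thus within a constant factor of the expected optimum, however frequent updates are. On such rings the optimal worst-case amortized cost of an update is $\Theta(1+(\log n)/\alpha)$, while Hash \& Adjust can be forced to pay $\Omega(n)$.
\end{abstract}

\section{Introduction}

The contents of a distributed store change constantly. Some items expire almost at once, while others stay for a long time. A store with little spare space has to move data to keep up, and one would like it to pay only as much as the actual demand requires.

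We study this question for consistent hashing~\cite{Karger} with bounded loads~\cite{MTZ}, in the cost model of Pourdamghani, Avin, Sama, Shiran and Schmid~\cite{HA}. There, $m$ items are stored on a ring of $n$ servers of capacity $\lceil m/n\rceil+\alpha$, and both searching and moving are charged per hop. The competitive guarantee stated for their algorithm, Hash \& Adjust (\HA), has two restrictions. Updates must be rare: for large $m$, one in $\Theta(n)$ requests. Moreover, the offline benchmark must be \emph{gap-free}, meaning that an item may pass only full servers.

We determine how far one can go without these restrictions, for item updates on a fixed ring of evenly spaced servers. Our main contribution is a lower bound on the expected optimal cost of \emph{every} oblivious sequence, in terms of a quantity that does not mention the hash function. We complement it with an online algorithm, \emph{Hash \& Settle} (\HS), which attains the bound on heavily loaded rings. Unlike \HA, it uses global information.

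The closest earlier results are Kanoria's tight logarithmic bounds for dynamic matching on a line~\cite{Kan1,Kan2}. They concern one input process, in which all arrivals are independent, and correspond roughly to our worst case. A general sequence can undo and repeat its own changes at many time scales, which makes the arrivals dependent and can make them much cheaper. To our knowledge, no tight bound for individual sequences was known.

\section{Motivation and Overview of \HS}

\noindent\textbf{Why updates are expensive.}
A gap-free algorithm has no control over the location of its spare slots. On a heavily loaded ring they gather in a few places, so even an item that is deleted immediately causes a long trip. Spreading the spare slots removes this cost. However, lasting changes of the stored set disturb the spread, and it must be repaired.

\medskip\noindent\textbf{Drift.}
Let $V_i$ be the stored set after $i$ updates (insertions or deletions), and let $T$ be the number of updates among the $|\sigma|$ requests.

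\begin{definition}[Drift]
Let $P_r$ be the largest number of intervals $[i,i']\subseteq[0,T]$ with disjoint interiors and $|V_i\sd V_{i'}|\ge r$. With $r_k=2^k\alpha n$, set
\[
\Drift(\sigma)=\sum_{k=0}^{\lfloor\log(\alpha n)\rfloor} r_kP_{r_k}.
\]
\end{definition}

Each term is at most $T$. The drift is zero if no two stored sets differ in $\alpha n$ or more items. We call $\sigma$ \emph{heavy} if $|V_i|\ge 200n^2(\alpha+\log n)$ for all $i$. In the model of Section~\ref{sec:model} we prove the following.

\begin{theorem}\label{thm:lower}
For every sequence $\sigma$, the optimal offline cost satisfies
\[\E[C_{OPT}(\sigma)]=\Omega\big(|\sigma|+\Drift(\sigma)/\alpha\big).\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every heavy sequence $\sigma$, the online algorithm \HS{} has expected cost $O(|\sigma|+\Drift(\sigma)/\alpha)$, and hence $O(\E[C_{OPT}(\sigma)])$.
\end{theorem}

\begin{table}[t]
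\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Worst case with zero drift & Worst case\\ \hline
Gap-free, such as \HA~\cite{HA} & $\Omega(n)$ & $\Omega(n)$\\ \hline
\HS & $O(1)$ & $O(1+(\log n)/\alpha)$\\ \hline
Any, even offline & $\Omega(1)$ & $\Omega(1+(\log n)/\alpha)$\\ \hline
\end{tabular}
\caption{Expected amortized cost per update on heavy sequences (Section~\ref{sec:examples}).}
\end{table}

\noindent\textbf{Overview.}
Both theorems use one \emph{clock}, which divides the sequence into $L$ rounds and adds idle rounds when the stored set has recently changed too much. \HS{} corrects imbalances slowly, at all length scales at once. Corrections at different scales largely cancel, and a round costs $O(n)$. Conversely, idle rounds certify fluctuations that no algorithm can absorb in its spare slots, and so every algorithm pays $\Omega(nL)$ in expectation.

\section{Model and Preliminaries}\label{sec:model}

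\noindent\textbf{The ring.}
There are $n\ge2$ fixed servers, and server $i$ owns the arc $[\frac{i-1}{n},\frac in)$ of the unit circle. Items have independent uniform hashes, and an item keeps its hash when it is inserted again. The \emph{head} of an item owns its hash, and its \emph{host} is the server that stores it. Thus heads are uniform, as in the analysis of updates in~\cite[Lemma~1]{HA}. We do not treat unequal arcs or server updates.

\medskip\noindent\textbf{Capacity.}
Let $\alpha\ge1$ be an integer. After each request, every server holds at most $\lceil m/n\rceil+\alpha$ items, where $m$ is the current number of items. (\HA{} refreshes this value lazily, which changes it by at most one.)

\medskip\noindent\textbf{Requests and costs.}
A request accesses or deletes a stored item, or inserts an absent one. It costs $d+1$ if the item is found or placed $d$ servers clockwise from its head. Moving an item to an adjacent server costs a constant $\omega\ge1$. As in~\cite{HA}, only searches and moves are charged. The set $V_0$ and the sequence are fixed independently of the hashes, and each algorithm chooses its initial placement for free. The offline optimum knows the sequence and all hashes, and need not be gap-free.

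\medskip\noindent\textbf{Conventions.}
Logarithms are binary. We write $a\lesssim b$ for $a=O(b)$, with constants depending only on $\omega$. Let $A$ be the power of two in $(\alpha n/6,\alpha n/3]$. Let $\eta=1/2000$, let $\varepsilon\le1/8$ be a small constant power of two (fixed in Lemma~\ref{lem:disturb}), and put $R=\varepsilon A$. We assume that $\alpha n$ exceeds a large constant, so that $R$ is an integer. Otherwise $\Drift(\sigma)\lesssim T$, each request can be served with $O(1)$ cost, and both theorems are trivial.

\section{\HS{} Algorithms}

\subsection{The Clock}

Let $S_t$ be the stored set at the end of round $t$, with $S_t=V_0$ for $t\le0$. Let $K$ be the least integer with $4^K\ge25A$. Define
\[
d_t(\ell)=\max_{t-\ell\le w\le t}|S_t\sd S_w|,
\qquad
E_t=\sum_{k=0}^{K}\frac{d_t(4^k)}{4^kR}.
\]
If $E_t<1$, round $t+1$ is \emph{active} and lasts for the next $R$ updates. Otherwise it is \emph{idle}: it contains no request and ends immediately. At most $4^K$ consecutive rounds are idle. Let $L$ be the number of rounds completed on $\sigma$, and put $S_t=S_L$ for $t>L$. The clock runs online and does not depend on the hashes.

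\subsection{Distributing the Spare Slots}

A \emph{node} of height $j\in\{0,\dots,\log A\}$ is a dyadic interval $I\subseteq[0,1)$ of length $2^j/A$. It is \emph{inner} if $j\ge1$. For an inner node, let $x_I(t)$ be the number of items of $S_t$ hashed to its left half, minus the number hashed to its right half. The node cancels a part $y_I(t)$ of this imbalance by moving items. The rest, $s_I=x_I-y_I$, is absorbed by spare slots. Accordingly, we define \emph{budgets}
\[
B_{[0,1)}=A,\qquad B_{\text{left half of }I}=\frac{B_I-s_I}2,\qquad B_{\text{right half of }I}=\frac{B_I+s_I}2 .
\]
We also write $\rho_I=B_I/2^j$ and $g_I=B_I^2/2^j$. The node spreads each correction over about $g_I$ rounds.

Each inner node keeps two round numbers $a\le b$, its \emph{anchors}, initially $0$. For $t=0$ and at the end of each round $t$, the inner nodes perform the following steps from the root downwards.
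\begin{enumerate}
\item If $B_I(t)/B_I(b)\notin[\frac12,2]$, the node \emph{restarts}: it sets $a=b=t$. Otherwise, if $t=b+\lceil g_I(b)\rceil$, it replaces $(a,b)$ by $(b,t)$.
\item The node is \emph{on} if $g_I(t)\ge1$ and, for both $w\in\{a,b\}$,
\begin{enumerate}
\item at most $2|I|\,|S_t\sd S_w|+B_I(t)$ items of $S_t\sd S_w$ hash to $I$, and
\item $|x_I(t)-x_I(w)|\le\eta B_I(t)$.
\end{enumerate}
\item A node that is on sets
\[
\dot y_I(t)=\frac{x_I(b)-x_I(a)}{\lceil g_I(b)\rceil},\qquad y_I(t)=x_I(a)+(t-b)\,\dot y_I(t).
\]
A node that is off sets $\dot y_I(t)=0$ and $y_I(t)=x_I(t)$.
\end{enumerate}
A node is \emph{disturbed} at $t$ if it restarts or is off at $t$. No node is disturbed at $0$.

\begin{invariant}\label{inv}
For every inner node $I$ and round $t$:
\begin{enumerate}
\item[(i)] $|s_I|\le\eta B_I$. Hence budgets are positive, a child's values of $B$ and $g$ are at most $2/3$ of its parent's, and $g_I\le A$.
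\item[(ii)] If $g=g_I(t)\ge1$, then after Step~1 we have $g/4\le\lceil g_I(b)\rceil\le5g$ and $t-a\le25g$.
\item[(iii)] If $I$ is disturbed at neither $t$ nor $t+1$, then $y_I(t+1)-y_I(t)=\dot y_I(t)$.
\end{enumerate}
\end{invariant}
Indeed, at a node that is on, $y_I(t)$ is a convex combination of $x_I(a)$ and $x_I(b)$, which gives (i). Step~1 ensures $g/4\le g_I(b)\le4g$, $g_I(a)\le16g$ and $b-a\le\lceil g_I(a)\rceil$, which gives (ii). For (iii), note that the anchors advance exactly when $y_I$ reaches $x_I(b)$.

\subsection{Placing the Items}

Let $\Lambda_I$ be the tent function that vanishes outside $I$, with slope $1/|I|$ on the left half and $-1/|I|$ on the right half. For a set $S$, let
\[\beta_S(z)=|\{v\in S:\mathit{hash}(v)<z\}|-z|S|.\]

Consider any moment, with $m$ stored items and last completed round $t$. Let $H_i$ be the number of stored items with head $i$. Let $\nu_i$ count the distinct items with head $i$ that were inserted since round $t$, including those deleted again. With cyclic indices, define
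\begin{align}
o_i&=\max_{k\ge0}\sum_{l=0}^{k-1}\Big(\nu_{i-l}-\frac An\Big),\notag\\
f_i&=\frac m{2n}+\beta_{S_t}(i/n)-\sum_I s_I(t)\Lambda_I(i/n)+o_i .\label{eq:flow}
\end{align}
The maximum is attained at some $k<n$, because $\sum_i\nu_i\le R<A$. Let $F_i=\lfloor f_i+\xi\rfloor$, where $\xi\in[0,1)$ is uniform and drawn once.

The state is \emph{regular} if $0\le F_i\le H_i$ for all $i$. In a regular state, \HS{} stores $F_i$ of the items with head $i$ on server $i+1$ and the others on server $i$, using as few moves as possible. Otherwise it uses any placement that respects the capacity.

\medskip\noindent\textbf{Capacity in a regular state.}
Unrolling the definition of the budgets gives
\begin{equation}\label{eq:budget}
\frac{B_I}{|I|}=A-\sum_{J\supsetneq I}\pm\frac{s_J}{|J|},
\end{equation}
with sign $+$ when $I$ lies in the left half of $J$. Thus $\sum_J s_J\Lambda_J$ has slope at most $A$ on every leaf. Also $\nu_i+o_{i-1}-o_i\le A/n$. Therefore
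\[H_i+f_{i-1}-f_i\le(|S_t|+2A)/n\le m/n+\alpha,\]
and the load $H_i+F_{i-1}-F_i$ is at most $\lceil m/n\rceil+\alpha$.

\section{Competitiveness}

We first relate the clock to the drift, and then prove the two theorems. Proofs of statements marked $(\star)$ are in Appendix~\ref{app}.

\subsection{Rounds and Drift}

\noindent\textbf{Blocks.}
Suppose that $L\ge1$. Let $K'=\min\{K,\lceil\log_4L\rceil\}$, and let $L'<4L$ be the least multiple of $4^{K'}$ that is at least $L$. A \emph{block} of level $k\in\{0,\dots,K'\}$ is an interval $U=[i4^k,(i+1)4^k]\subseteq[0,L']$ with $i$ an integer. Its \emph{diameter} $d(U)$ is the maximum of $|S_t\sd S_w|$ over integers $t,w\in U$. It is at most $R|U|$, and at most the sum of the diameters of the four quarters of $U$. So the total diameter $D_k$ of the blocks of level $k$ satisfies $T\ge D_0\ge D_1\ge\cdots$.

\begin{lemma}[$\star$]\label{lem:clock}
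The clock has the following properties.
\begin{enumerate}
\item[(a)] $E_t\le3$ for all $t$, and $d_t(\ell)\le12R\ell/\log\ell$ for all integers $2\le\ell\le4^K$.
\item[(b)] $RL\le T+3\sum_kD_k$.
\item[(c)] The blocks contained in a block $U$ have total diameter at most $49R|U|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[$\star$]\label{lem:drift}
$\Drift(\sigma)\lesssim\alpha nL\lesssim T+\Drift(\sigma)$.
\end{lemma}

\subsection{The Lower Bound}

A large diameter may come from a brief excursion, which averaging over time would not detect. We therefore call a block $U$ of positive level and diameter \emph{straight} if each of its quarters has diameter at most $0.3\,d(U)$. When most rounds are idle, there are many straight blocks.

\begin{lemma}\label{lem:straight}
Let $k_0$ be any sufficiently large even integer. If $T\le RL/(100k_0)$, then the straight blocks of level greater than $k_0/2$ have total diameter at least $RL/20$.
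\end{lemma}
\begin{proof}
Let $U$ have even level $k\ge k_0$ and $d(U)\ge R|U|/k^2$. Descend from $U$ for $k/2$ steps, each time choosing a quarter with probability proportional to its diameter. For the current block $U'$, the quantity $\log\frac{d(U')}{R|U'|}$ starts at $-2\log k$ or more, and never exceeds $0$. If the quarters have diameters $d_1,\dots,d_4$ and probabilities $\pi_1,\dots,\pi_4$, its expected increment is
\[
\sum_i\pi_i\log(4\pi_i)+\log\frac{d_1+\dots+d_4}{d(U')}.
\]
Both terms are nonnegative. If $U'$ is not straight, then $\sum_id_i\ge1.1\,d(U')$ or some $\pi_i\ge3/11$, so the increment is at least a positive absolute constant. Hence the expected number of steps taken from non-straight blocks is $O(\log k)$, which is at most $k/4$.

A block $U'$ is visited with probability at most $d(U')/d(U)$. So the straight blocks inside $U$ with level in $(k/2,k]$ have total diameter at least $\frac k4d(U)$. Summing over $U$, the straight blocks of these levels have total diameter at least $\frac k4(D_k-RL'/k^2)$. Now sum over $k=k_0,2k_0,4k_0,\dots$ up to $K'$, using $kD_k\ge\sum_{k\le k'<2k}D_{k'}$. By Lemma~\ref{lem:clock}(b), the result is at least
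\[
\frac14\Big(\sum_{k\ge k_0}D_k-\frac{8RL}{k_0}\Big)
\ge\frac14\Big(\frac{RL-T}3-k_0T-\frac{8RL}{k_0}\Big)\ge\frac{RL}{20}.\qedhere
\]
\end{proof}

The next lemma is a standard use of the Calder\'on--Zygmund decomposition~\cite{CZ}. It says that a function of small mean absolute value cannot oscillate much at many scales, except on a small set. Tile a rectangle by congruent \emph{top boxes}, and split each box into $4\times4$ congruent boxes, indefinitely.

\begin{lemma}[$\star$]\label{lem:cz}
Let $W$ be a bounded measurable $\mathbb R^2$-valued function on the rectangle, and let $\theta>0$. Call a box \emph{tame} if the average of $|W|$ is at most $\theta$ on it and on each of its ancestors. For each box $Q$ of some family, let $\varphi_Q:Q\to\mathbb R^2$ have mean zero, and oscillation $O(4^{-i})$ on every box $i\ge0$ generations below $Q$. Then the maximal non-tame boxes have total area at most $\|W\|_1/\theta$, and the tame boxes of the family satisfy
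\[
\sum_{Q}|Q|\,\big(\avg_Q W\cdot\varphi_Q\big)^2\lesssim\theta\,\|W\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every request costs at least $1$. By Lemma~\ref{lem:drift}, it suffices to show $\E[C_{OPT}]\gtrsim nL$ for $L\ge1$. We use a large constant power of two $\kappa\ge128$, and then a large even constant $k_0$ depending on $\kappa$. If $T>RL/(100k_0)$, then $nL\lesssim T$ and we are done. So assume that Lemma~\ref{lem:straight} applies.

\medskip\noindent\textbf{A conservation law.}
Fix the hashes and any way of serving $\sigma$, with cost $C$. Put $A'=(\alpha+1)n\in[3A,12A]$. For $z$ in the arc of server $i$, let
\[
\mu_t(z)=1+\frac{|S_t|-n\cdot(\text{load of $i$ after round $t$})}{A'} .
\]
The capacity bound gives $\mu_t\ge0$, and $\int\mu_t=1$. For $t>L$ we keep the placement of round~$L$.

Let $\psi$ be a Lipschitz function on the circle with $\int\psi=0$, and let $\bar\psi(i)$ be its average over arc~$i$. Put $X_t(\psi)=\sum_{v\in S_t}\psi(\mathit{hash}(v))$. Then
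\[
\sum_{v\in S_t}\big(\psi(\mathit{hash}(v))-\bar\psi(\mathit{host}(v))\big)=X_t(\psi)+A'\!\int\psi\mu_t .
\]
An update of cost $d+1$ adds or removes one term on the left. Integrating $\psi'$ along paths from the hash to the points of the host's arc writes this term as $\int\psi' J$, where $J$ does not depend on $\psi$ and $\|J\|_1\le(d+1)/n$. Likewise, a move changes the left side by $\int\psi'J$ with $\|J\|_1\le1/n$. Collecting the terms of each round gives bounded functions $J_w$ with $\sum_w\|J_w\|_1\le C/n$ and
\begin{equation}\label{eq:cons}
X_t(\psi)-X_u(\psi)=-A'\!\int\psi\,(\mu_t-\mu_u)+\sum_{u<w\le t}\int\psi'J_w\qquad(u\le t).
\end{equation}

\noindent\textbf{Boxes.}
For each level $k$, tile $[0,1)\times[0,L']$ by boxes $Q=I\times U$, where $U$ is a block of level $k$ and $I$ is a dyadic interval of length $4^k/(\kappa A)$. The boxes of level $K'$ are the top boxes. Give $Q$ the \emph{weight} $|I|\,d(U)/R$, and give boxes below level $0$ no weight. By Lemma~\ref{lem:clock}(c),
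\begin{equation}\label{eq:carleson}
\text{the boxes inside any box $Q$ have total weight at most }49|Q|.
\end{equation}
Call $Q$ \emph{useful} if $U$ is straight, has level greater than $k_0/2$, and $|I|\,d(U)\ge1$. The blocks of level $k$ that violate the last condition have total diameter at most $\kappa AL'/16^k$. So for large $k_0$, Lemma~\ref{lem:straight} shows that the useful boxes have total weight at least $L/40$.

For a useful box, let $\psi_I(z)=\sin(2\pi(z-\min I)/|I|)$ on $I$, and $\psi_I=0$ elsewhere. Choose a round $u$ uniformly from the first quarter of $U$, and independently a round $t$ from the last quarter. Here round $w$ occupies the time interval $(w-1,w]$. Let $X_Q$ be the average of $X_t(\psi_I)-X_u(\psi_I)$ over these choices.

Put $\lambda=A'/(\kappa A)\in[3/\kappa,12/\kappa]$ and $W(z,\tau)=(\lambda\mu_{\lceil\tau\rceil}(z),J_{\lceil\tau\rceil}(z))$. Averaging~\eqref{eq:cons} yields
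\begin{equation}\label{eq:test}
\frac{X_Q}{|U|}=\avg_Q W\cdot\varphi_Q,\qquad
\varphi_Q(z,\tau)=\Big(-\psi_I(z)\chi(\tau),\ |I|\,\psi_I'(z)\Pr_{u,t}\big[u<\lceil\tau\rceil\le t\big]\Big),
\end{equation}
where $\chi$ is $-4$ on the first quarter, $4$ on the last, and $0$ between them. Both coordinates of $\varphi_Q$ are bounded and have mean zero in $z$. The function $\chi$ is constant on quarters. The probability is constant within a round and changes by at most $4/|U|$ between consecutive rounds. Hence $\varphi_Q$ meets the conditions of Lemma~\ref{lem:cz}.

\medskip\noindent\textbf{Many boxes see a large fluctuation.}
We have $X_Q=\sum_vc_v\psi_I(\mathit{hash}(v))$, where $c_v=\Pr_t[v\in S_t]-\Pr_u[v\in S_u]$ does not depend on the hashes. Three consecutive quarters of $U$ have diameter at most $0.9\,d(U)$, so $d(U)$ is attained between the first and last quarters. Thus $|S_t\sd S_u|\ge0.4\,d(U)$ for all choices of $u,t$. With independent copies $u',t'$,
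\[
\sum_vc_v^2=\E|S_t\sd S_u|-\tfrac12\E|S_t\sd S_{t'}|-\tfrac12\E|S_u\sd S_{u'}|\ge0.1\,d(U).
\]
Over the random hashes, $X_Q$ is a sum of independent centered terms bounded by $1$. Its variance is $\Sigma\ge|I|\,d(U)/20\ge1/20$, and so $\E X_Q^4\le3\Sigma^2+\Sigma\le23\Sigma^2$. Call a useful box \emph{loud} if $X_Q^2\ge|I|\,d(U)/40$. By the Paley--Zygmund inequality, this happens with probability at least $1/92$.

Markov's inequality, applied to the weight of the useful boxes that are not loud, now shows the following. With probability at least $1/184$, the loud boxes have total weight at least $cL$, where $c=1/(184\cdot40)$. This step needs no independence between boxes.

\medskip\noindent\textbf{Fluctuations force movement.}
Fix hashes for which this event holds, and suppose that $C\le\lambda nL$. Then $\|W\|_1\le\lambda L'+C/n\le5\lambda L$. Apply Lemma~\ref{lem:cz} with $\theta=490\lambda/c$. By~\eqref{eq:carleson}, the non-tame boxes have total weight at most $cL/2$, so the tame loud boxes have total weight at least $cL/2$. By~\eqref{eq:test}, each loud box satisfies
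\[
|Q|\big(\avg_QW\cdot\varphi_Q\big)^2\ge\frac{|I|^2d(U)}{40|U|}=\frac{\varepsilon}{40\kappa}\cdot\frac{|I|\,d(U)}R .
\]
Therefore $\varepsilon cL/(80\kappa)\lesssim\theta\|W\|_1\lesssim L/\kappa^2$, with constants independent of $\kappa$ and $k_0$. This is false for large $\kappa$. Hence $C_{OPT}>\lambda nL$ with probability at least $1/184$.
\end{proof}

\subsection{The Upper Bound}

We need two facts about the nodes. First, budgets stay near their initial values, and the corrections at all scales add up to a constant. Second, high nodes are rarely disturbed.

\begin{lemma}[$\star$]\label{lem:moments}
Fix a round $t$ and a point $z$. For every constant $p>0$ and all $\lambda\ge1$,
\[
\Pr\big[\rho_I(t)\notin[1/\lambda,\lambda]\text{ for some node }I\ni z\big]=O_p(\lambda^{-p}).
\]
Moreover, $\E\big[(\sum_I\dot y_I(t)\Lambda_I(z))^2\big]=O(1)$.
\end{lemma}

\begin{lemma}[$\star$]\label{lem:disturb}
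If $\varepsilon$ is small enough, a given node of height $j$ is disturbed at a given round with probability $O(2^{-4j})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\noindent\textbf{Irregular states.}
Let $S$ be the current set and $m=|S|$. We have $\|\beta_S-\beta_{S_t}\|_\infty\le R$ and $o_i\le R$, and Invariant~\ref{inv}(i) gives $|\sum_Is_I\Lambda_I|\le3\eta A$. Thus
\[|F_i-m/(2n)|\le\|\beta_S\|_\infty+A+1,\qquad H_i\ge m/n-2\|\beta_S\|_\infty.\]
Since $\sigma$ is heavy, $A+1\le m/(8n)$. So the state is regular whenever $\|\beta_S\|_\infty\le m/(8n)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\Pr[\|\beta_S\|_\infty>x]\le2e^{-2x^2/m}$~\cite{Massart}, this fails with probability at most $2e^{-m/(32n^2)}$. A request that starts or ends in an irregular state costs $O(mn)$. As $m\ge200n^2\log n$, these states add $O(1)$ per request in expectation.

\medskip\noindent\textbf{Regular states.}
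Any other request costs $O(1)$, plus $\omega$ times the total change of the $F_i$. Averaged over $\xi$, the absolute change of $F_i$ equals that of $f_i$. It remains to bound the total change of each part of~\eqref{eq:flow}, summed over $i$.

The term $m/(2n)$ contributes $1/2$ per update.

The term $o_i$ only grows during a round, and is then reset. Suppose that $p\le R$ distinct items are inserted in the round, and let $N_k$ of them have their heads among $k$ given servers. Put $\zeta=A/n\ge1/6$. Then
\[
\E(N_k-k\zeta)^+\le e^{-k\zeta}\,\E[e^{N_k}-1]\le e^{-k\zeta}(e^{2kp/n}-1)\le\frac{2kp}n\,e^{-k\zeta/2}.
\]
Summing over $k$ gives $\E o_i\lesssim p/n$. So these terms contribute $O(1)$ per update.

The remaining part, at $z=i/n$, changes only at the end of a round. It equals
\[
\Big(\beta_{S_t}(z)-\sum_Ix_I(t)\Lambda_I(z)\Big)+\sum_Iy_I(t)\Lambda_I(z).
\]
The sum $\sum_Ix_I\Lambda_I$ interpolates $\beta_{S_t}$ linearly between the endpoints of the leaves. So an item contributes at most $1$ in absolute value to the bracket, and only if it hashes to the leaf of $z$. The expected change of the bracket in a round is at most $R/A\le1$.

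For the last sum, write $y_I(t+1)-y_I(t)=\dot y_I(t)+e_I$. The terms $\dot y_I$ contribute $O(1)$ by Lemma~\ref{lem:moments}. The error $e_I$ vanishes unless $I$ is disturbed at $t$ or $t+1$, and
\[|e_I|\le|x_I(t+1)-x_I(t)|+B_I(t)+B_I(t+1).\]
For $I$ of height $j$, the first term has second moment at most $|I|R\le2^j$, and the others have second moment $O(4^j)$ by Lemma~\ref{lem:moments}. Cauchy--Schwarz and Lemma~\ref{lem:disturb} give $\E|e_I|\lesssim2^{-j}$, which sums to $O(1)$ over the nodes containing $z$.

In total, the expected cost is $O(|\sigma|+nL)$. Lemma~\ref{lem:drift} and Theorem~\ref{thm:lower} complete the proof.
\end{proof}

\section{Example Workloads}\label{sec:examples}

\noindent\textbf{Expiring items.}
Start with $M$ temporary items and enough permanent items to make the sequence heavy. For $T\ge M$ updates, alternately delete the oldest temporary item and insert a new one. For $r\le M$, any $r$ consecutive updates concern distinct items, so $P_r\ge\lfloor T/r\rfloor$. For $r>2M$ we have $P_r=0$. Since $\log\alpha\le\alpha$, the optimal expected cost per update, online or offline, is
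\[
\Theta\Big(1+\frac1\alpha\log\Big(1+\min\Big\{\frac M{\alpha n},\,n\Big\}\Big)\Big).
\]
Take $M=\alpha n^2$ and pad the sequence with accesses. Together with the general bound $\Drift(\sigma)\le T(1+\log(\alpha n))$, this gives the following.

\begin{corollary}\label{cor}
Let $\gamma\ge1$. Over heavy sequences with at least $\gamma$ requests per update, the worst-case optimal expected cost per request is $\Theta(1+\frac{\log n}{\alpha\gamma})$, both online and offline. It is constant if and only if $\alpha\gamma=\Omega(\log n)$.
\end{corollary}

\noindent\textbf{Short-lived items.}
A gap-free algorithm keeps full every server from an item's head up to, but excluding, its host. \HA{} maintains this property~\cite[Invariant~2]{HA}.

\begin{theorem}\label{thm:gapfree}
For all large $n$ and all integers $\alpha,\gamma\ge1$, there are arbitrarily long heavy sequences with zero drift and $\gamma$ requests per update on which every gap-free algorithm pays $\Omega(n)$ per update in expectation. This is $\Omega(n/\gamma)$ times the expected cost of \HS.
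\end{theorem}
\begin{proof}
Take $m\ge(\alpha+1)^2n^2$ permanent items, with $m$ large enough for heaviness and not divisible by $n$. Repeatedly insert one new item and delete it, and follow each update by $\gamma-1$ accesses. The drift is zero, and the capacity $c=\lceil m/n\rceil+\alpha$ never changes.

By Donsker's theorem, $\beta_{V_0}/\sqrt m$ converges to a Brownian bridge. So with probability $\Omega(1)$ we have $\beta_{V_0}>\sqrt m$ throughout $[\frac14,\frac34]$. Call server $i$ \emph{central} if $i/n$ lies in this range. For a central server $i$, more than $im/n+(\alpha+1)n\ge ic$ permanent items then have their heads in $\{1,\dots,i\}$. One of them passes $i$, so every central server is always full.

Consider the sum, over the stored items, of the distance from the host to the nearest non-central server. This sum is the same before and after an insertion, and a move changes it by at most $1$. So an insertion costs at least the distance from the new item's head to the nearest non-central server. Its expectation is $\Omega(n)$. On the other hand, \HS{} pays $O(\gamma)$ per update by Theorem~\ref{thm:upper}.
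\end{proof}

For these parameters, the assumption of~\cite{HA} asks for $\gamma=\Omega(n)$. Theorem~\ref{thm:gapfree} shows that a gap-free algorithm needs this much to compete with the unrestricted optimum.

\section{Further Related Work}

\noindent\textbf{Consistent hashing and linear probing.}
Mirrokni, Thorup and Zadimoghaddam~\cite{MTZ} and Aamand, Knudsen and Thorup~\cite{Aamand} bound the number of items relocated per update under multiplicative extra capacity. Pourdamghani, Avin and Schmid~\cite{SAND} announce offline constant-factor approximations for demand-aware consistent hashing. The idea of keeping spare slots spread out is familiar from graveyard hashing~\cite{BKK}. Krapivin, Kuszmaul and Wang~\cite{KKW} prove that, when a linear-probing table is filled to load $1-1/x$ and moves are charged by distance, some insertion costs $\Omega(x\sqrt{\log x})$ in expectation.

\medskip\noindent\textbf{Random matchings.}
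The logarithm in Corollary~\ref{cor} has the same origin as the one in the matching theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}, from which we also take the idea that corrections at different scales add in squares. Treating time as a second coordinate appears in Shor's work on bin packing~\cite{Shor}. Kanoria~\cite{Kan1} used it to prove an $\Omega((\log k)/k)$ bound on the distance per match, for $k$ spare supply units and independent uniform arrivals on $[0,1]$. He gave a dyadic $O((\log^2k)/k)$ algorithm, and recently closed the gap~\cite{Kan2}. Corollary~\ref{cor} is the counterpart of these results for hashing. What we add is the dependence on the sequence: the drift, the clock, and matching bounds that allow arbitrary deletions and reinsertions.

\medskip\noindent\textbf{Online algorithms.}
The numbers $P_r$ resemble the phase counts used for paging~\cite{Fiat}. Letting the density of spare space perform a random walk down a tree is an idea from list labeling~\cite{labeling}. Bansal and Feldheim~\cite{BF} balance sibling sets of a hierarchy by superimposed flows in graphical allocation.

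\section{Conclusion \& Future Work}

On a heavily loaded uniform ring, the length and the drift of a sequence determine its expected optimal cost up to a constant factor, and this cost can be achieved online. Our lower bound also holds for lighter loads, but we do not claim that it is tight there, since searches may then be expensive. It remains open whether a local algorithm can match \HS{} when control messages are charged, and what replaces the drift when servers join and leave.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:clock}}

(a) We have $d_{t+1}(\ell)\le d_t(\ell)+|S_{t+1}\sd S_t|$. So $E_t$ increases only in active rounds, where it starts below $1$ and grows by at most $4/3$. Hence $E_t\le3$.

Let $t-\ell\le w\le t$ and $4^k\le\ell$. Cut $[w,t]$ at the times in one residue class modulo $4^k$, apply the triangle inequality, and average over the classes. This gives
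\[
|S_t\sd S_w|\le d_t(4^k)+\sum_{t-\ell<t'\le t}\frac{d_{t'}(4^k)}{4^k}.
\]
There are at least $\frac12\log\ell$ such values of $k$, and the right sides sum to at most $\ell RE_t+R\sum_{t'}E_{t'}\le6R\ell$.

(b) At most $T/R$ completed rounds are active, and at most $\sum_{t=1}^LE_t$ are idle. For $k\le K'$, the value $d_t(4^k)$ is at most the diameter of the level-$k$ block containing $(t-1,t]$ plus that of its predecessor, if any. Thus $\sum_{t=1}^Ld_t(4^k)/4^k\le2D_k$. Levels $k>K'$ occur only if $4^{K'}\ge L$. Then $d_t(4^k)=d_t(4^{K'})$ for $t\le L$, so these levels add at most $\frac23D_{K'}$.

(c) The block $U$ itself contributes at most $R|U|$. If $U'\subsetneq U$ has level $k$, then $d(U')\le2d_w(4^{k+1})$ for each of the $4^k$ rounds $w$ that follow $U'$. Average over these rounds and sum over $U'$. Each pair $(w,k)$ occurs at most once, and $w$ takes at most $2|U|$ values. The total is at most $8R\sum_wE_w\le48R|U|$.\qed

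\subsection{Proof of Lemma~\ref{lem:drift}}

If $L=0$, then $T<R$ and the drift is zero. Let $L\ge1$.

\medskip\noindent\textbf{First inequality.}
For each scale $r$ in the definition of the drift, take $P_r$ witnessing intervals. Shrink each so that its ends are multiples of $R$, and identify update number $iR$ with the end of the $i$-th active round. This loses at most $2R\le r/2$ in distance. We obtain intervals of rounds $[t-\ell,t]\subseteq[0,L]$ with disjoint interiors and $|S_t\sd S_{t-\ell}|\ge r/2$.

At most $L/A$ of them have $\ell>A$. Over all scales, these contribute at most $2(\alpha n)^2L/A\lesssim\alpha nL$ to the drift.

If $\ell\le A$, choose $k\le K$ with $4^{k-1}<2\ell\le4^k$. For every integer $w\in[t,t+\ell)$ we have $d_w(4^k)\ge r/4$. Charge $r/\ell\le8r/4^k$ to each of these pairs $(w,k)$. For fixed $r$, the intervals charging $(w,k)$ lie in $[w-4^k,w]$ and are longer than $4^k/8$, so there are at most $8$ of them. Only scales $r\le4d_w(4^k)$ charge the pair, and the scales are geometric. The pair therefore receives $O(d_w(4^k)/4^k)$, and the total charge is $O(R\sum_{w=1}^{2L}E_w)=O(RL)$.

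\medskip\noindent\textbf{Second inequality.}
An update changes the distance from any fixed set by exactly $1$. So the updates of a block of diameter $d\ge r$ contain $\lfloor d/r\rfloor\ge d/(2r)$ intervals as in the definition of $P_r$. Hence
\[D_k\le2r_kP_{r_k}+r_kL'/4^k\le2r_kP_{r_k}+2^{2-k}\alpha nL.\]
As $2^K<10\sqrt A\le\alpha n$, all these scales occur in the drift. Use this bound for $k\ge k_1$, and $D_k\le T$ for $k<k_1$. Lemma~\ref{lem:clock}(b) gives
\[RL\le(1+3k_1)T+6\,\Drift(\sigma)+24\cdot2^{-k_1}\alpha nL.\]
Since $R\ge\varepsilon\alpha n/6$, the last term is at most $RL/2$ for a large constant $k_1$.\qed

\subsection{Proof of Lemma~\ref{lem:cz}}

The maximal non-tame boxes are disjoint, and $|W|$ has average greater than $\theta$ on each. This gives the area bound.

Discard the non-tame top boxes. Obtain $G$ from $W$ by replacing $W$ with its average on each remaining maximal non-tame box. Such a box has a tame parent, so $|G|\le16\theta$ there. Elsewhere $|G|\le\theta$ almost everywhere, by Lebesgue differentiation. Hence $\|G\|_2^2\le16\theta\|W\|_1$. We treat $G$ and $W-G$ separately.

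Let $G_k$ be $G$ averaged over the boxes of generation $k$, and let $\Gamma_k=G_{k+1}-G_k$. The $\Gamma_k$ are orthogonal, and $\Gamma_k$ has mean zero on each box of generation $k$. If $Q$ has generation $k$, the assumptions on $\varphi_Q$ give
\[
\Big|\int_QG\cdot\varphi_Q\Big|=\Big|\sum_{i\ge0}\int_Q\Gamma_{k+i}\cdot\varphi_Q\Big|\lesssim\sum_{i\ge0}4^{-i}\int_Q|\Gamma_{k+i}| .
\]
By Cauchy--Schwarz, $|Q|(\avg_QG\cdot\varphi_Q)^2\lesssim\sum_i4^{-i}\int_Q|\Gamma_{k+i}|^2$. The sum over all $Q$ is $O(\|G\|_2^2)$.

The function $W-G$ is supported on the maximal non-tame boxes $P$, and has mean zero on each. If $P$ lies $i$ generations below $Q$, then $|\int_P(W-G)\cdot\varphi_Q|\lesssim4^{-i}\int_P|W|$. So
\[\sum_{Q\text{ tame}}|Q|\,\big|\avg_Q(W-G)\cdot\varphi_Q\big|\lesssim\|W\|_1.\]
Each of these averages is $O(\theta)$, because $Q$ is tame and $\varphi_Q$ is bounded. The same sum with squared averages is therefore $O(\theta\|W\|_1)$.\qed

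\subsection{Proof of Lemma~\ref{lem:moments}}

Let $\mathcal F_j$ record, for every item of $V_0$ and $\sigma$, the node of height $j$ to which it hashes. Let $I$ be an inner node of height $j$. Its budgets, its anchors and the outcomes of test 2(a), at all rounds, are determined by $\mathcal F_j$. Given $\mathcal F_j$, the items in $I$ choose their halves by independent fair signs. Flipping all these signs negates $x_I$ and preserves test 2(b). So $s_I(t)$ and $\dot y_I(t)$ are conditionally symmetric about $0$. They are determined by $\mathcal F_{j-1}$.

We now omit the argument $t$. Define
\[q_I=\frac{d_t(25g_I)}{Ag_I}+\frac1{B_I}\quad\text{if }g_I\ge1,\qquad q_I=0\quad\text{otherwise}.\]
The conditional variance of $x_I(t)-x_I(w)$ is the number of items of $S_t\sd S_w$ in $I$. Suppose that $g_I\ge1$ and test 2(a) is passed, since otherwise $s_I=\dot y_I=0$. For an anchor $w$, this number is then at most $2q_IB_I^2$, by Invariant~\ref{inv}(ii) and $|I|=B_I^2/(Ag_I)$. Using $\lceil g_I(b)\rceil\ge g_I/4=B_I\rho_I/4$, we obtain
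\begin{equation}\label{eq:var}
\E[s_I^2\mid\mathcal F_j]\le2q_IB_I^2,\qquad \E[\dot y_I^2\mid\mathcal F_j]\le128\,q_I\rho_I^{-2}.
\end{equation}

Along the path from the root to $z$, both $g_I$ and $B_I$ decrease geometrically. So for each $k$, only $O(1)$ nodes of the path have $4^{k-1}<25g_I\le4^k$, and $25g_I\le4^K$ always holds. Also, $g_I\ge1$ implies $B_I\ge1$. Therefore, for every outcome of the hashes,
\begin{equation}\label{eq:sumq}
\sum_{I\ni z}q_I\lesssim E_t+1\lesssim1 .
\end{equation}

Passing from $I$ to a child multiplies $\rho$ by $1\pm s_I/B_I$, where $|s_I/B_I|\le\eta$. Fix a real $p$ of either sign. By symmetry, Taylor's formula and~\eqref{eq:var}, the $p$-th power of this factor has conditional mean at most $e^{C_pq_I}$ for a constant $C_p$. Hence $\rho_I^p\exp(-C_p\sum_{J\supsetneq I}q_J)$ is a nonnegative supermartingale along the path, starting at $1$. The maximal inequality and~\eqref{eq:sumq}, for $p$ and $-p$, prove the tail bound.

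Finally, the terms $\dot y_I\Lambda_I(z)$ along the path are martingale differences, and $0\le\Lambda_I\le\frac12$. By~\eqref{eq:var} and~\eqref{eq:sumq}, their sum has second moment $O(\E\max_{I\ni z}\rho_I^{-2})$. This is $O(1)$ by the tail bound with $p=4$.\qed

\subsection{Proof of Lemma~\ref{lem:disturb}}

Let $Z_I(t)$ be the number of items of $S_t$ in $I$, minus $|I||S_t|$. Then $Z_I/|I|=\sum_{J\supsetneq I}\pm x_J/|J|$, with the signs of~\eqref{eq:budget}. Hence
\begin{equation}\label{eq:BZ}
B_I=2^j-Z_I+\sum_{J\supsetneq I}\pm\frac{|I|}{|J|}\,y_J .
\end{equation}
Call an inner node $I$ of height $j$ \emph{calm} at $t$ if the following two conditions hold.
\begin{enumerate}
\item[(C1)] $2^{j/2}\le g_I(t)\le2^{3j/2}$.
\item[(C2)] For all integers $\ell,w$ with $2^{j/2}\le\ell\le\min\{25\cdot2^{3j/2},4^K\}$ and $t-\ell\le w\le t$, both $|x_I(t)-x_I(w)|$ and $|Z_I(t)-Z_I(w)|$ are at most $\frac\eta5\sqrt{2^j\ell}$, and at most $2|I||S_t\sd S_w|+2^{j/2}$ items of $S_t\sd S_w$ hash to $I$.
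\end{enumerate}

\noindent\textbf{Nodes are usually calm.}
As $g_I=2^j\rho_I^2$, Lemma~\ref{lem:moments} with $p=24$ shows that (C1) fails with probability $O(2^{-6j})$. Each difference in (C2) is a sum of independent centered terms bounded by $1$. By Lemma~\ref{lem:clock}(a), its variance is at most $|I|\,d_t(\ell)\le24\varepsilon2^j\ell/j$. Bernstein's inequality bounds its failure probability by
\[2\exp\big(-\Omega(\min\{j/\varepsilon,\,2^{j/2}\})\big),\]
which is $O(2^{-9j})$ for a small enough $\varepsilon$. A binomial variable $N$ satisfies $\Pr[N>2\E N+x]\le e^{-x}$, which handles the count. There are $O(2^{3j})$ pairs $(\ell,w)$. Thus $I$ fails to be calm at $t$ with probability $O(2^{-6j})$.

\medskip\noindent\textbf{A calm node is on.}
Apply (C2) with $\ell=\lfloor25g_I(t)\rfloor$. By Invariant~\ref{inv}(ii), it covers both anchors. Moreover, $\frac\eta5\sqrt{2^j\ell}\le\eta B_I(t)$ and $2^{j/2}\le B_I(t)$. So both tests are passed.

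\medskip\noindent\textbf{Restarts.}
Suppose that $I$ is calm at $t-1$ and $t$, and that no proper ancestor is disturbed during $[t-5\cdot2^{3j/2},t]$. We show that $I$ does not restart at $t$.

Let $b$ be its later anchor after round $t-1$, and put $B=B_I(t-1)$ and $g=g_I(t-1)$. Then $t-b\le5g$, $B_I(b)\ge B/2$, and $B_I(w)\ge B/4$ for $b\le w<t$. Condition (C2) at $t$, with $\ell=\lfloor25g\rfloor$, gives $|Z_I(t)-Z_I(b)|\le\eta B$. For an ancestor $J$ of height $j'$ and $b\le w<t$, Invariant~\ref{inv} gives
\[
|y_J(w+1)-y_J(w)|=|\dot y_J(w)|\le\frac{2\eta B_J(w)}{g_J(w)/4}=\frac{8\eta\,2^{j'}}{B_J(w)} .
\]
In each such round, the sum in~\eqref{eq:BZ} thus changes by at most
\[\sum_{J\supsetneq I}\frac{8\eta2^j}{B_J(w)}\le\frac{16\eta2^j}{B_I(w)}\le\frac{64\eta2^j}B.\]
There are at most $5g=5B^2/2^j$ such rounds. Therefore $|B_I(t)-B_I(b)|\le321\eta B<B_I(b)/2$, and $I$ does not restart.

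\medskip\noindent\textbf{Conclusion.}
If $I$ is disturbed at $t$, then it fails to be calm at $t-1$ or $t$, or a proper ancestor is disturbed at most $5\cdot2^{3j/2}$ rounds earlier. Repeat this argument up the tree. The delays form a geometric series. So some node $J\supseteq I$, of height $j'\ge j$, fails to be calm in one of the last $O(2^{3j'/2})$ rounds up to $t$. This has probability $O\big(\sum_{j'\ge j}2^{3j'/2-6j'}\big)=O(2^{-4j})$.\qed

\end{document}
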